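\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Hybrid Shipment Consolidation versus Optimal Replenishment and Dispatch Control: Worst-Case Guarantees under Renewal Demand and Convex Delay Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study a warehouse with zero lead time that pays a fixed charge for each inbound replenishment and each outbound dispatch, a linear holding cost, and a convex penalty for customer delay. Quantity-based, time-based and hybrid dispatch rules for this system have mostly been compared with one another. We compare them with the optimum over all nonanticipative policies. Suppose that interarrival times and order sizes form independent i.i.d.\ sequences with finite means. Then a hybrid rule whose clock starts with the oldest waiting order, combined with a fixed-lot replenishment rule, costs at most $15/2$ times the optimum, whatever the distributions and the penalty. Both triggers are needed: the better of the best quantity-based and the best time-based policy has no bounded ratio. For unit orders, the worst-case ratio of this hybrid policy is exactly $2$. For unit Poisson demand with order-up-to replenishment it is at most $(1+\sqrt5)/2$, while starting the clock at the previous dispatch gives exactly $2$. For unit Poisson demand with a linear penalty we also determine an optimal policy, against which the best hybrid policy has worst-case ratio exactly $\sqrt2$.
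\end{abstract}

\section{Introduction and Motivations}

Under vendor-managed inventory and similar arrangements, a warehouse decides both when to restock and when to deliver. Every inbound and outbound trip carries a fixed charge, so it pays to let small orders accumulate before shipping them. \c{C}etinkaya and Lee \cite{CL00} formulated the basic stochastic model of this situation. Three dispatch rules have been studied in it: (i) the quantity-based policy (QP) releases the load when it reaches a target $q$; (ii) the time-based policy (TP) releases it when a clock reaches $T$; and (iii) the hybrid policy (HP) releases it when either event occurs.

Wei, \c{C}etinkaya and Cline \cite{WCC} derive the exact cost of an HP under Poisson demand and compare the three rules at matched frequencies. With a linear delay penalty, their approximate cost comparison favors QP. With a squared penalty, neither QP nor HP dominates. They leave two questions open. What happens for more general demand, such as renewal processes? And how do the three rules stand relative to an exactly optimal policy?

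The second question matters because a ranking of three rules does not show that any of them is good. An optimal policy may use the stock on hand, the size and age of every outstanding order, and the time since the last arrival. With a general nonlinear penalty, its state has unbounded dimension. A hybrid rule watches two numbers and ignores the stock altogether.

We show that these two numbers suffice, up to a universal constant, for every compound renewal demand process and every convex penalty. Neither number suffices alone. For unit orders we find the best constant, which is $2$. In the original model with Poisson demand and linear waiting costs, we find the optimal policy itself.

Section \ref{sec:lit} reviews earlier work and summarizes the results. Section \ref{sec:model} defines the model and gives the basic upper and lower bounds. Section \ref{sec:comp} contains the comparative results, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

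\section{Previous Literature and Our Contributions}\label{sec:lit}

\subsection{Related Literature on Pure Consolidation Practices}

A pure consolidation model has no inventory. Higginson and Bookbinder compare the three rules by simulation \cite{HB94} and obtain control-limit policies from a Markov decision model \cite{HB95}. For Poisson demand and linear delay, QP is best among renewal-type rules at a given dispatch frequency \cite{WCC19}, and a suitable QP is optimal among all nonanticipative policies (see, e.g., \cite{LRL26}). He, Bookbinder and Cai \cite{HBC20} study optimal clearing with age-dependent penalties and discrete-time Markovian input. These papers do not have to coordinate dispatches with replenishments.

\subsection{Related Literature on Integrated Consolidation Practices}

Integrated models have been analyzed for TP \cite{CL00,Axs01}, for QP \cite{CML06}, for QP with renewal demand \cite{CTL08}, and for HP \cite{WCC}. Each of these works within a chosen family of policies. For deterministic demand, \c{C}etinkaya and Lee \cite{CL02} show that the optimal dispatch schedule is nonstationary within a replenishment cycle. Theorem \ref{thm:exact} is a stochastic counterpart of their result.

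The closest guarantees against unrestricted policies concern two-stage serial systems. Chen \cite{Chen99} gives a $94\%$-effective policy when the upstream lead time is zero, allowing the first downstream shipment of a cycle to differ from the others. Hu \cite{Hu26} proves a tight $\sqrt2$ guarantee for echelon $(R,nQ)$ policies with arbitrary fixed lead times. The $\sqrt2$ upper bound in Theorem \ref{thm:poisson}(d) corresponds to the limiting case of Hu's result with no lead times and no downstream stock, and we claim no priority for it. His extremal family uses positive lead times, whereas ours has none. These guarantees are stated for Poisson demand and linear backlog costs. To our knowledge, no constant guarantee was known for the integrated consolidation model with general renewal arrivals or general convex penalties.

We borrow several ideas. Lower bounds obtained by allocating costs to subproblems appear in \cite{AI88,CZ94}. The uniform distribution of stock under fixed-lot ordering is classical \cite{HW63}, as is the use of truncated means to estimate renewal functions \cite{Eri73}. Randomly shifted grids are a standard tool in approximation algorithms.

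\subsection{Overview of Our Results and Accompanying Practical Insights}

Following \cite{WCC19}, we write HP1 for the hybrid rule whose clock starts at the previous dispatch, and HP2 for the rule whose clock starts with the oldest waiting order. Table \ref{tab} lists the supremum, over all instances of a given type, of the ratio between the best cost in a policy class and the optimal cost.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\hline
Demand & Penalty & Dispatch & Replenishment & Worst-case ratio\\
\hline
Compound renewal & convex & HP2 & fixed lot & in $[2,15/2]$\\
Compound renewal & linear & better of QP, TP & any & $\infty$\\
Unit renewal & convex & HP2 & fixed lot & $2$\\
Unit Poisson & convex & HP2 & order-up-to & in $[\sqrt2,(1+\sqrt5)/2]$\\
Unit Poisson & convex & HP1 & order-up-to & $2$\\
Unit Poisson & squared & HP1 & order-up-to & at most $3/2$\\
Unit Poisson & linear & QP, HP1 or HP2 & order-up-to & $\sqrt2$\\
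\hline
\end{tabular}
\caption{Performance relative to the optimal nonanticipative policy.}\label{tab}
\end{table}

The main contributions are the following.
\begin{enumerate}
\item Among the three classical types of rule, only the hybrid has a guarantee for all compound renewal demand (Theorems \ref{thm:general} and \ref{thm:pure}). Its quantity trigger protects against rare large orders, and its time trigger against rare long silences.
\item For unit orders, the loss from using a stationary HP2 is at most a factor $2$, for every interarrival distribution and every convex penalty. The factor cannot be improved (Theorem \ref{thm:renewal}).
\item Under unit Poisson demand, we find the exact worst case of the policy class of \cite{WCC}, and show that moving the start of its clock improves that worst case (Theorem \ref{thm:poisson}). For linear penalties we give an optimal policy (Theorem \ref{thm:exact}).
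\item All the guarantees follow from one lower bound (Lemma \ref{lem:alloc}). It splits the rate at which delay penalty accrues at a level that depends on the time since the last arrival. The part below the level is charged to dispatch decisions, and the part above it to replenishment decisions.
\end{enumerate}

\section{Integrated Model under General Policies}\label{sec:model}

We write $x\wedge y=\min(x,y)$ and $x^+=\max(x,0)$.

\subsection{Problem Setting and Underlying Stochastic Processes}

Orders arrive at times $0=t_1<t_2<\cdots$. The gaps $X_j=t_{j+1}-t_j$ are i.i.d.\ copies of $X>0$, and time is scaled so that $\E X=1$. The order sizes $\xi_j$ are i.i.d.\ copies of $\xi>0$, have finite mean, and are independent of the gaps. We call this \emph{compound renewal} demand. It is \emph{unit renewal} demand if $\xi\equiv1$, and \emph{unit Poisson} demand if in addition $X$ is exponential. In the unit cases all quantities are integers. Otherwise goods are divisible.

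The warehouse starts empty. A replenishment is instantaneous and costs $A_R>0$, and a dispatch costs $A_D>0$. Stock on hand, $I(t)$, costs $h>0$ per unit per unit time. A unit of demand that waits for time $x$ costs $f(x)$, where $f:[0,\infty)\to[0,\infty)$ is convex, $f(0)=0$, and $f\not\equiv0$. Let $f'$ be the right derivative of $f$, and put
\[
F(x)=\int_0^x f(u)\,du,\qquad \phi(x)=F(x)/x .
\]
The \emph{penalty rate} $R(t)$ is the sum of $f'(\text{age})$ over outstanding demand, weighted by quantity. We omit per-unit transportation charges, which add a common constant to the costs being compared and can only reduce their ratios.

A \emph{policy} is any nonanticipative, possibly randomized, way of replenishing and dispatching, with finitely many actions in bounded time. A dispatch may ship any part of the outstanding demand for which there is stock. At a given epoch, an arrival comes first, then a replenishment, then a dispatch. Let $\mathcal F_t$ be the history, including the policy's randomization. Let $TC(t)$ be the fixed charges paid in $[0,t]$ plus $\int_0^t(hI+R)$. The average cost of a policy is
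\[
AC=\liminf_{J\to\infty}\E[TC(t_J)]/J ,
\]
and $AC^*$ is its infimum over all policies. Our upper bounds also hold with $\limsup$.

A hybrid rule has parameters $q\in(0,\infty]$ and $T\in[0,\infty]$, not both infinite, and always ships the whole load.
\begin{itemize}
\item HP2 dispatches when the load is at least $q$ or the oldest order has waited $T$.
\item HP1 dispatches when the load is at least $q$ or time $T>0$ has passed since the previous dispatch. As in \cite{WCC}, it pays $A_D$ even if the load is empty. We analyze it only for unit Poisson demand.
\end{itemize}
QP is the case $T=\infty$, and TP is the case $q=\infty$. When the stock does not cover a load that is due, one of two replenishment rules applies.
\begin{itemize}
\item The \emph{fixed-lot} rule orders the least multiple of $Q$ that covers the shortfall. An initial stock, possibly random, may be bought at time $0$. The value $Q=0$ means ordering the exact shortfall.
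\item The \emph{order-up-to} rule orders enough to leave $S\ge0$ units after the dispatch.
\end{itemize}
The class studied in \cite{WCC} is HP1 with order-up-to replenishment. We write $AC_{HP1}$, $AC_{HP2}$ and $AC_{QP}$ for the infimum of the average cost over a class. Each statement specifies the replenishment rule.

\subsection{Model Formulation: Fundamental Bounds of Interest}

Define the truncated means and their associated ratios by
\[
\mu(b)=\E[X\wedge b],\qquad n(b)=\frac{b}{\mu(b)},\qquad
\nu(q)=\E[\xi\wedge q],\qquad k(q)=\frac{q}{\nu(q)} .
\]

\subsubsection{An Upper Bound for Hybrid Policies}

For a given dispatch rule, let $N$ be the number of orders in one consolidation cycle, and let $W$ be their total delay penalty. For the class of dispatch rules under discussion, put
\[
C(A)=\inf_{\text{rules}}\frac{A+\E W}{\E N}.
\]
This is the best cost of the class in the pure model with dispatch charge $A$. Also put
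\[
e_R=\inf_{Q>0}\Big\{\frac{A_R}{k(Q)}+\frac{hQ}{2}\Big\}\ \text{ in general},\qquad
e_R=\min_{Q=1,2,\dots}\Big\{\frac{A_R}{Q}+\frac{h(Q-1)}{2}\Big\}\ \text{ for unit orders}.
\]

\begin{lem}\label{lem:upper}
With fixed-lot replenishment, $AC_{HP2}$ is at most
\[
G=\min\{C(A_R+A_D),\ C(A_D)+e_R\}.
\]
Under unit Poisson demand with order-up-to replenishment, the same bound holds for each of HP1, HP2 and QP, with its own function $C$.
\end{lem}

\subsubsection{A Lower Bound for All Policies}

Fix a policy and a horizon $J$. Postpone each of its replenishments until the stock is insufficient for a dispatch, and then receive all postponed quantities together. This change is nonanticipative and does not increase $TC$. We may therefore assume that replenishments occur only at dispatch epochs, and only when cumulative supply is less than cumulative demand. For accounting, we also add a dummy replenishment and a dummy dispatch at $t_J$ if they are absent.

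Call order $j\le J$ \emph{short} if the supply received strictly before $t_j$ is less than $\xi_1+\dots+\xi_j$. Otherwise call it \emph{covered}. An \emph{episode} starts at the arrival time $\sigma$ of a short order that finds no episode in progress. It ends at the first replenishment epoch $\tau\ge\sigma$. Let $B$ be the number of orders arriving in $[\sigma,\tau]$. The episodes partition the short orders.

Write $\tau^{+}$ for the first arrival time strictly after an epoch $\tau$, and put $z=\E[\tau^{+}-\tau\mid\mathcal F_\tau]$. For a quantity $Y$ attached to episodes, its episode average is
\[
\av{Y}=\E\Big[\sum_{\text{episodes}}Y\Big]\Big/\E[\text{number of episodes}].
\]

Let $\alpha(t)$ be the time since the most recent arrival. A \emph{weight} is a bounded measurable function $v\ge0$ on $[0,\infty)$. Inside time integrals, $v$ stands for $v(\alpha(t))$. Put
\[
\bar v=\E\int_0^X v(x)\,dx,\qquad
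r(v)=\sup_{x:\,\PP(X>x)>0}\E\Big[\int_x^X v(y)\,dy\Bigm|X>x\Big].
\]
The intervals $[\sigma,\tau^{+})$ consist exactly of the gaps that follow short orders. Since it is known at $t_j$ whether order $j$ is short,
\begin{equation}\label{eq:wald}
\av{\int_\sigma^{\tau^{+}}v}=\bar v\av{B}.
\end{equation}

Let $\xi_*=1$ for unit orders and $\xi_*=0$ otherwise. For $t\ge t_i$, define
\[
R_i(t)=\xi_*f'(t-t_i)+\sum_{j>i,\ t_j\le t}\xi_jf'(t-t_j),\qquad
\Psi(v)=\E\int_0^\infty(v-R_1)^+ .
\]
Viewed from time $t_i$, the process $(R_i,\alpha)$ is independent of $\mathcal F_{t_i}$ and has the law of $(R_1,\alpha)$. Finally, for $a\ge0$, define
\[
H(z)=\sum_{j\ge0}\big(a-h(z+j)\big)^+\ \text{ for unit orders},\qquad
H(z)\equiv\inf_{Q>0}\frac{aQ+a^2/(2h)}{\nu(Q)}\ \text{ otherwise}.
\]

\begin{lem}\label{lem:alloc}
Let $v_1\le v_2$ be weights with $\Psi(v_2)<\infty$. Let $a\ge0$, $c=\bar v_1$ and $g=c+a$. Suppose that
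\begin{align}
A_D&\ge\Psi(v_1)+r(v_1),\label{eq:A1}\\
A_R&\ge H(0),\label{eq:A2}\\
\Delta\triangleq A_R+A_D-\Psi(v_2)+\av{\int_\sigma^\tau v_2}-g\av{B}&\ge\av{H(z)}.\label{eq:A3}
\end{align}
Then $\E[TC(t_J)]\ge gJ-A_R-A_D$.
\end{lem}

\begin{rem}
Condition \eqref{eq:A1} ensures that the dispatch charges and the penalty rate $R\wedge v_1$ together cost at least $c$ per order. The remaining costs must provide $a$ per order. The function $H$ bounds how far the holding cost of one replenishment can fall below $a$ times the number of orders it covers. The weight $v_2$ may depend on the policy and on $J$, and this freedom yields the sharp constant in Theorem \ref{thm:renewal}.
\end{rem}

\section{Comparative Analysis}\label{sec:comp}

\subsection{Bounds in Terms of Truncated Random Variables}

The next two lemmas bound $C$ and $\Psi$ by the same truncated means. This is why the final ratios do not depend on the distributions.

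\begin{lem}\label{lem:grid}
\textup{(a)} For HP2, all $b\in(0,\infty)$ and all $q\in(0,\infty]$,
\[
C(A)\le A\Big(\frac1{n(b)}+\frac1{k(q)}\Big)+\E[\xi 1_{\xi<q}]\,\phi(b),
\]
where $k(\infty)=\infty$.

\textup{(b)} For every $x>0$ there are $M<\infty$ and $\varepsilon>0$, depending only on $x$ and the demand distributions, with the following property. Under any hybrid rule with $\E N\ge M$, a long-run fraction at least $1/4$ of the orders have size at least $\varepsilon$ and wait at least $x$. In particular, $C(A)>0$ for $A>0$.
\end{lem}

Let $v^{\gamma,b}(x)=\gamma1_{x<b}/\mu(b)$. This weight has $\bar v=\gamma$ and $r(v)\le\gamma n(b)$.

\begin{lem}\label{lem:psi}
\textup{(a)} For general order sizes and $\gamma=\nu(q)f(b)$,
\[
\Psi(v^{\gamma,b})\le\gamma k(q)+n(b)\big(\gamma-\nu(q)\phi(b)\big).
\]
\textup{(b)} For unit orders and $\gamma=f(b)$, we have $\Psi(v^{\gamma,b})\le n(b)(\gamma-\phi(b))$.

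\noindent\textup{(c)} For unit orders and the constant weight $\gamma$,
\[
\Psi(\gamma)\le\max_{T\ge0}\{\gamma T-F(T)-f(T)/2\}.
\]
\end{lem}

\subsection{Comparative Results}

\subsubsection{Compound Renewal Demand}

\begin{thm}\label{thm:general}
For every compound renewal demand process and every convex penalty, with fixed-lot replenishment,
\[
AC_{HP2}\le\tfrac{15}{2}\,AC^*.
\]
\end{thm}

The next result shows that no such statement holds if one trigger is removed, even if we may choose which one to remove.

\begin{thm}\label{thm:pure}
For every $p\in(0,1/2)$ there is an instance with compound renewal demand and a linear penalty in which $AC_{HP2}\le9p$ with fixed-lot replenishment, while $AC\ge1$ for
\begin{itemize}
\item every policy that dispatches only at arrival epochs, including every QP, and
\item every policy whose dispatch epochs do not depend on the order sizes, including every TP.
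\end{itemize}
\end{thm}

\subsubsection{Unit Renewal Demand}

\begin{thm}\label{thm:renewal}
For every unit renewal demand process and every convex penalty, with fixed-lot replenishment,
\[
AC_{HP2}\le2\,AC^*.
\]
The constant $2$ cannot be reduced, even if HP2 is combined with an arbitrary replenishment rule.
\end{thm}

\begin{rem}
The proofs bound the quantity $G$ of Lemma \ref{lem:upper}, so the guarantees require no joint optimization. It is enough to compare two candidates. The first holds no stock and tunes its dispatch rule to the charge $A_R+A_D$. The second tunes its dispatch rule to $A_D$ and chooses its lot size separately. For unit orders the proof uses only rules with $q=\infty$. It is therefore the variability of order sizes that makes the quantity trigger indispensable.
\end{rem}

\subsubsection{Unit Poisson Demand}

\begin{thm}\label{thm:poisson}
Under unit Poisson demand with order-up-to replenishment, the following hold.
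\begin{enumerate}
\item[\textup{(a)}] For every convex penalty, $AC_{HP2}\le\frac{1+\sqrt5}{2}\,AC^*$.
\item[\textup{(b)}] For every convex penalty, $AC_{HP1}\le2\,AC^*$, and $2$ cannot be reduced.
\item[\textup{(c)}] For $f(x)=\omega x^2$, $AC_{HP1}\le\frac32\,AC^*$.
\item[\textup{(d)}] For $f(x)=\omega x$, $AC_{QP}\le\sqrt2\,AC^*$. The constant cannot be reduced even if $AC_{QP}$ is replaced by $\min\{AC_{HP1},AC_{HP2}\}$.
\end{enumerate}
\end{thm}

In the linear case the loss can be removed entirely. For $l\ge0$ and positive integers $q_0,\dots,q_l$, put $S=q_1+\dots+q_l$. The \emph{cyclic quantity policy} $(q_0,\dots,q_l)$ waits for $q_0$ orders, receives $q_0+S$ units, and ships $q_0$ of them. It then ships loads of $q_1,\dots,q_l$ units from stock, each as soon as that many orders have accumulated, and repeats.

\begin{thm}\label{thm:exact}
Under unit Poisson demand with $f(x)=\omega x$, a cyclic quantity policy is optimal among all policies, and
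\begin{equation}\label{eq:exact}
AC^*=\min_{l,\,q_0,\dots,q_l}
\frac{A_R+(l+1)A_D+\omega\binom{q_0}{2}+(h+\omega)\sum_{i=1}^l\binom{q_i}{2}+h\binom{S+1}{2}}{q_0+S}.
\end{equation}
At every minimizer, $q_1,\dots,q_l$ differ by at most one and none exceeds $q_0$.
\end{thm}

\begin{rem}
An order that waits for a unit already in the warehouse costs $h+\omega$ per unit time. An order that waits for the next replenishment costs only $\omega$. A stationary rule cannot treat the two differently, and this causes the factor $\sqrt2$ in Theorem \ref{thm:poisson}(d).
\end{rem}

\section{Conclusion}\label{sec:concl}

In the zero-lead-time model, a hybrid rule timed from the oldest waiting order is within a constant factor of optimal for all compound renewal demand and all convex penalties. The two pure rules have no such guarantee. For unit orders the exact factor is $2$, and for Poisson demand with linear waiting costs the optimum is a cyclic quantity policy.

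We have not determined the best constants in Theorem \ref{thm:general} or in Theorem \ref{thm:poisson}(a) and (c), and we do not describe the optimal policy for nonlinear penalties. Positive inbound lead times and dependence between gaps and order sizes also lie outside our analysis.

\appendix

\section{Appendix}

\subsection{Elementary Inequalities}

For $x\ge0$, let $\Gamma_h(x)=\sum_{j\ge0}(x-hj)^+$. Comparison with an integral (using the trapezoid rule for the lower bound) and a termwise comparison give
\begin{equation}\label{eq:G1}
\frac{x^2}{2h}+\frac x2\le\Gamma_h(x)\le\frac{x^2}{2h}+x,\qquad \Gamma_h(2x)\ge2\Gamma_h(x).
\end{equation}
On $[lh,(l+1)h]$ we have $\Gamma_h(x)-x=lx-hl(l+1)/2$. The derivative of $(\Gamma_h(x)-x)/x^2$ there has the sign of $l(h(l+1)-x)\ge0$. Hence
\begin{equation}\label{eq:G2}
\Gamma_h(\rho x)\ge\rho x+\rho^2\sum_{j\ge1}(x-hj)^+\qquad(\rho\ge1).
\end{equation}
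For unit orders, the definition of $e_R$ gives $A_R\ge\sum_{j=0}^{Q-1}(e_R-hj)$ for every $Q$, with equality at the minimizing $Q$. Thus
\begin{equation}\label{eq:G3}
A_R\ge\Gamma_h(e_R).
\end{equation}

\subsection{Proofs}

\subsubsection{Proof of Lemma \ref{lem:upper}}
\begin{proof}
With $Q=0$ or $S=0$, no stock is held and each dispatch costs at most $A_R+A_D$. The renewal reward theorem gives the bound $C(A_R+A_D)$. For the other bound, fix any dispatch rule. We show that the infimum of its replenishment and holding cost rate is at most $e_R$.

Under the fixed-lot rule, draw the initial stock uniformly from $[0,Q)$, or from $\{0,\dots,Q-1\}$ for unit orders. The stock after any dispatch is the initial stock minus the amount shipped, modulo $Q$. Given the entire demand process, it is therefore still uniform. The holding cost rate is $hQ/2$, or $h(Q-1)/2$ for unit orders. A load $Y$ causes a replenishment with probability $1\wedge(Y/Q)$, which is at most the sum of $1\wedge(\xi_j/Q)$ over the orders in the load. So there are at most $1/k(Q)$ replenishments per order in expectation, as required.

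Now consider unit Poisson demand and the order-up-to rule. The loads $N_1,N_2,\dots$ are i.i.d., and $m=\E N$ is also the mean length of a consolidation cycle. Let $u(i)=\sum_{j\ge0}\PP(N_1+\dots+N_j=i)$. A replenishment cycle has mean length $m\sum_{i\le S}u(i)$ and mean holding cost $hm\sum_{i\le S}(S-i)u(i)$. It therefore suffices to find $S$ with
\[
P(S)\triangleq m\sum_{i=0}^Su(i)\big(e_R-h(S-i)\big)\ge A_R .
\]
For every integer $s\ge0$ we have $\sum_{i=0}^su(i)\PP(N>s-i)=1$, because the partial sums pass level $s$ exactly once. Let $Q$ attain $e_R$. Then
\[
\sum_{l=0}^{Q-1}\frac{\PP(N>l)}{m}\,P(Q-1-l)=\sum_{s=0}^{Q-1}\big(e_R-h(Q-1-s)\big)=A_R .
\]
The coefficients on the left are nonnegative and sum to at most one. Since $A_R>0$, some $P(S)$ is at least $A_R$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:alloc}}
\begin{proof}
We may assume that $\E[TC(t_J)]<\infty$. Let $N_D$ and $N_R$ count the dispatches and replenishments in $[0,t_J]$, including the dummy ones. Write $\sum_{\rm ep}$ for a sum over episodes. We split the penalty rate as $R=(R\wedge v_1)+(R-v_1)^+$.

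\emph{Step 1: dispatch charges and the lower part of the penalty rate.}
Call order $i\le J$ a \emph{head} if $i=1$ or a dispatch occurs in $[t_{i-1},t_i)$. This event is known at $t_i$, and there are at most $N_D$ heads. From the arrival of a head $i$ until the next dispatch, $R\ge R_i$, so $R\wedge v_1\ge v_1-(v_1-R_i)^+$. Every other time in $[0,t_{J+1})$ lies in $[d,d^{+})$ for some dispatch epoch $d\le t_J$. Hence
\[
\int_0^{t_J}R\wedge v_1\ge\int_0^{t_{J+1}}v_1-\sum_{\text{heads }i}\int_{t_i}^\infty(v_1-R_i)^+-\sum_d\int_d^{d^{+}}v_1 .
\]
The first term on the right has mean $cJ$, and the first sum has mean at most $\Psi(v_1)\E N_D$. After adding $A_DN_D$, each dispatch $d$ contributes $A_D-\Psi(v_1)-\int_d^{d^{+}}v_1$. By \eqref{eq:A1}, this has nonnegative conditional mean given $\mathcal F_d$. We keep only the dispatches that end an episode, and obtain
\begin{equation}\label{eq:s1}
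\E\Big[A_DN_D+\int_0^{t_J}R\wedge v_1\Big]\ge cJ+\E\sum_{\rm ep}\Big[A_D-\Psi(v_1)-\int_\tau^{\tau^{+}}v_1\Big].
\end{equation}

\emph{Step 2: the upper part of the penalty rate.}
Suppose an episode starts with order $i$. No supply arrives in $[\sigma,\tau)$. At a time $t$ in this interval, the outstanding quantity is therefore at least $\xi_*+\sum_{j>i,\,t_j\le t}\xi_j$. Since $f'$ is nonnegative and nondecreasing, the penalty rate is smallest if exactly the youngest demand of this amount is outstanding. Thus $R\ge R_i$ on $[\sigma,\tau)$, whatever partial dispatches are made. It follows that
\[
(R-v_1)^+\ge R_i-v_1+(v_1-R_i)^+\ge v_2-v_1-\big[(v_2-R_i)^+-(v_1-R_i)^+\big].
\]
The bracket is nonnegative. Its integral over $[\sigma,\infty)$ has conditional mean $\Psi(v_2)-\Psi(v_1)$ given $\mathcal F_\sigma$. Hence
\begin{equation}\label{eq:s2}
\E\int_0^{t_J}(R-v_1)^+\ge\E\sum_{\rm ep}\Big[\int_\sigma^\tau(v_2-v_1)-\Psi(v_2)+\Psi(v_1)\Big].
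\end{equation}
Adding \eqref{eq:s1} and \eqref{eq:s2}, and applying \eqref{eq:wald} to $v_1$, gives
\begin{equation}\label{eq:s12}
\E\Big[A_DN_D+\int_0^{t_J}R\Big]\ge cJ+\E\sum_{\rm ep}\Big[A_D-\Psi(v_2)+\int_\sigma^\tau v_2-cB\Big].
\end{equation}

\emph{Step 3: replenishment and holding costs.}
Consider any replenishment epoch $\tau$, and condition on $\mathcal F_\tau$. Let $\xi'_1,\xi'_2,\dots$ be the sizes of the subsequent orders. No further replenishment occurs while supply is at least demand. So this replenishment covers the next $K$ orders, where $K$ is the largest number of them that lie within the horizon and fit into the excess of supply over demand at $\tau$ (and $K=0$ if there is no excess). The variable $K+1$ is a bounded stopping time for the sequence $\xi'$.

The goods for these $K$ orders are on hand at least until the orders arrive. Gaps are independent of sizes, so the expected holding cost is at least $h\,\E\sum_{i\le K}\xi_i'(z+i-1)$. These charges concern disjoint time intervals for different replenishments. We claim that
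\begin{equation}\label{eq:stock}
\E\Big[aK-h\sum_{i\le K}\xi'_i(z+i-1)\Big]\le H(z).
\end{equation}

For unit orders this is immediate. Otherwise fix $Q>0$, and put $Y_l=\sum_{i\le l}(\xi_i'\wedge Q)$, $\nu=\nu(Q)$ and $u=\E Y_K-\nu$. Wald's identity gives $\nu\,\E[K+1]\le\E Y_K+Q$, that is, $\E K\le(u+Q)/\nu$. By Jensen's inequality,
\[
\E\sum_{i\le K}(\xi_i'\wedge Q)(i-1)=\sum_{l\ge1}\E(Y_K-Y_l)^+\ge\sum_{l\ge0}(u-l\nu)^+\ge\frac{(u^+)^2}{2\nu}.
\]
Since $au-h(u^+)^2/2\le a^2/(2h)$, inequality \eqref{eq:stock} follows.

There are $J-\sum_{\rm ep}B$ covered orders. Each replenishment contributes $A_R-H(z)$, which is nonnegative by \eqref{eq:A2}. Keeping only those that end an episode,
\[
\E\Big[A_RN_R+h\int_0^{t_J}I\Big]\ge aJ+\E\sum_{\rm ep}\big[A_R-H(z)-aB\big].
\]
Add this to \eqref{eq:s12} and use \eqref{eq:A3}. The total is at least $gJ$, and the dummy actions cost at most $A_R+A_D$.
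\end{proof}

\subsubsection{Proof of Lemma \ref{lem:grid}}
\begin{proof}
(a) Place a grid of spacing $b$ on the time axis and a grid of spacing $q$ on the cumulative demand axis, with independent uniform shifts. The second grid is absent if $q=\infty$. Dispatch the load, if there is one, at each point of the time grid. Also dispatch whenever an order makes cumulative demand reach or pass a new point of the demand grid.

Order $j$ is the last of its cycle only if $[t_j,t_{j+1})$ contains a time grid point or the order reaches a demand grid point. These events have probabilities $1/n(b)$ and $1/k(q)$. An order of size at least $q$ does not wait. Any other order waits at most until the next time grid point, and that time is uniform on $[0,b)$ and independent of its size. Consider the cycles that start among the first $J$ orders. Their expected cost is at most $J$ times the claimed bound plus a constant, which accounts for the part of the last cycle after $t_J$.

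Now condition on the shifts and on the history up to the first order of a cycle, excluding the size of that order. The cycle then follows an HP2 rule whose parameters are the distances to the next grid points. So its conditional expected cost is at least $C(A)$ times its conditional expected number of orders. The cycles under consideration contain at least $J$ orders, and hence cost at least $C(A)J$ in expectation. Divide by $J$ and let $J\to\infty$.

(b) Choose $l$ with $\PP(t_{l+1}<x)\le1/4$ and $\varepsilon$ with $\PP(\xi<\varepsilon)\le1/4$. Put $M=4l$. Order $j$ can wait less than $x$ only if $t_{j+l}-t_j<x$ or a dispatch occurs in $[t_j,t_{j+l})$. The second event applies to a long-run fraction at most $l/\E N\le1/4$ of the orders. This proves the first assertion. For $x$ with $f(x)>0$, it gives $C(A)\ge\min\{A/M,\varepsilon f(x)/4\}>0$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:psi}}
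\begin{proof}
Allow $b=\infty$ with $\mu(\infty)=1$, which gives a constant weight. Run a clock that stops whenever $\alpha(t)\ge b$. On this clock the gaps are $X_j\wedge b$. Line up the demand counted in $R_1$ in order of arrival, and let $s(y)$ be the clock time at which level $y\ge0$ arrives. Ages on the clock do not exceed true ages. So while the clock runs and reads $u$,
\[
R_1\ge\tilde R(u)\triangleq\int_0^\infty f'(u-s(y))1_{s(y)\le u}\,dy .
\]
The function $\tilde R$ is nondecreasing. For $U<\infty$, put $\theta=U\wedge\inf\{u:\tilde R(u)\ge\gamma/\mu(b)\}$. Then
\[
\int_0^U\Big(\frac{\gamma}{\mu(b)}-\tilde R(u)\Big)^+du=\frac{\gamma\theta}{\mu(b)}-\int_0^\infty f\big((\theta-s(y))^+\big)\,dy .
\]
Apply Jensen's inequality to the convex function $x\mapsto f(x^+)$, and let $U\to\infty$. This gives
\begin{equation}\label{eq:jensen}
\Psi(v^{\gamma,b})\le\sup_{u\ge0}\Big\{\frac{\gamma u}{\mu(b)}-\int_0^\infty f\big((u-\E s(y))^+\big)\,dy\Big\}.
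\end{equation}

(a) Let $K_y$ be the least $i$ with $\xi_2+\dots+\xi_{i+1}>y$. These $K_y$ sizes, each truncated at $q$, sum to at most $y+q$. Wald's identity and independence give $\E s(y)=\mu(b)\E K_y\le\mu(b)(y+q)/\nu(q)$. The integral in \eqref{eq:jensen} is therefore at least
\[
\frac{\nu(q)}{\mu(b)}F\big((u-\mu(b)k(q))^+\big).
\]
Since $\gamma=\nu(q)f(b)$, the resulting expression is maximized at $u=\mu(b)k(q)+b$, which gives the claim.

(b) Here $\E s(y)=\mu(b)\lfloor y\rfloor\le\mu(b)y$, so the integral is at least $F(u)/\mu(b)$. The resulting expression is maximized at $u=b$.

(c) With $b=\infty$, the integral is $\sum_{i\ge0}f((u-i)^+)$. By the trapezoid rule for convex functions, this is at least $F(u)+f(u)/2$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:general}}
\begin{proof}
The case of unit orders follows from Theorem \ref{thm:renewal}, so we use the conventions for general sizes. Let $\rho=15/2$, and put $c=C(A_D)/\rho$, $g=G/\rho$ and $a=g-c$. Then $c>0$ and $0\le\rho a\le e_R$.

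The functions $n$ and $k$ are continuous. Each equals $1$ on an initial interval, possibly just $\{0\}$, and then increases strictly to infinity. Hence there is a continuous path of pairs $(b,q)$ from $(0,0)$ to $(\infty,\infty)$, nondecreasing in both coordinates, on which $n(b)=k(q)$. Along it, $\gamma=\nu(q)f(b)$ runs continuously from $0$ to $\infty$. The weights $v^{\gamma,b}$ are pointwise nondecreasing along the path, because $f(b)/\mu(b)=n(b)f(b)/b$ is nondecreasing. Let $v_1\le v_2$ be the weights at $\gamma=c$ and $\gamma=g$.

At a point of the path, write $n=n(b)$ and $w=\nu(q)\phi(b)$. If $C(A)\ge\rho\gamma$, then Lemma \ref{lem:grid}(a) gives $\rho\gamma\le2A/n+w$. Together with Lemma \ref{lem:psi}(a), this yields
\begin{equation}\label{eq:45}
\tfrac45A\ge n\big(3\gamma-\tfrac25w\big)\ge n(3\gamma-w)\ge\Psi(v^{\gamma,b})+r(v^{\gamma,b}).
\end{equation}
The choice $(A,\gamma)=(A_D,c)$ proves \eqref{eq:A1}.

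If $a=0$, then $H=0$. If $a>0$, take $Q=2a/h$. Then $H\le\frac54a\,k(Q)$, while $\rho a\le e_R\le A_R/k(Q)+a$ gives $A_R\ge\frac{13}2a\,k(Q)$. In both cases $H\le A_R/5$, which proves \eqref{eq:A2}.

Finally, \eqref{eq:wald} gives $\av{\int_\sigma^\tau v_2}\ge g\av B-r(v_2)$. By \eqref{eq:45} with $(A,\gamma)=(A_R+A_D,g)$,
\[
\Delta\ge A_R+A_D-\Psi(v_2)-r(v_2)\ge(A_R+A_D)/5\ge H .
\]
Lemma \ref{lem:alloc} now gives $AC^*\ge g=G/\rho$, and Lemma \ref{lem:upper} completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:pure}}
\begin{proof}
Let $A_R=A_D=h=1$ and $f(x)=x/p^2$. A gap equals $p^2$ with probability $1-p$, and otherwise takes the larger value that makes $\E X=1$. A size equals $p^2$ with probability $1-p$, and otherwise equals $1/p$. Take $b=p$ and $q=1$. Then $1/n(b)\le2p$, $1/k(q)\le2p$ and $\E[\xi1_{\xi<q}]\phi(b)\le p/2$. Lemmas \ref{lem:upper} and \ref{lem:grid} give $AC_{HP2}\le C(2)\le9p$.

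Under any policy, either a dispatch occurs in $[t_j,t_{j+1})$, at cost $1$, or order $j$ accrues the penalty $\xi_jX_j/p^2$ in that interval. If the policy dispatches only at arrival epochs, the alternative is decided before $X_j$ is seen. The penalty is at least $X_j$, which has mean $1$. If the dispatch epochs do not depend on the sizes, the alternative is independent of $\xi_j$. The penalty is at least $\xi_j$, which has mean at least $1$. In both cases every gap costs at least $1$ in expectation.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:renewal}}
\begin{proof}
Put $c=C(A_D)/2>0$, $g=G/2$ and $a=g-c$, so that $0\le2a\le e_R$. Fix a policy and a horizon $J$. By Lemmas \ref{lem:upper} and \ref{lem:alloc}, it suffices to find weights satisfying \eqref{eq:A1}--\eqref{eq:A3}. From \eqref{eq:G3},
\begin{equation}\label{eq:AR}
A_R\ge\Gamma_h(2a)\ge\Gamma_h(a)=H(0),
\end{equation}
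which proves \eqref{eq:A2}. Lemma \ref{lem:grid}(a) with $q=\infty$ gives, for every $b>0$,
\begin{equation}\label{eq:two}
A_R+A_D+n(b)\phi(b)\ge2g\,n(b),\qquad A_D+n(b)\phi(b)\ge2c\,n(b).
\end{equation}

\emph{Choice of weights.}
Write $v^b=v^{f(b),b}$. These weights are pointwise nondecreasing in $b$. Let $b_1$ solve $f(b_1)=c$, and take $v_1=v^{b_1}$. By Lemma \ref{lem:psi}(b) and \eqref{eq:two},
\[
\Psi(v_1)+r(v_1)\le n(b_1)\big(2c-\phi(b_1)\big)\le A_D ,
\]
which is \eqref{eq:A1}.

The function $u(b)=\av{\int_\sigma^\tau1_{\alpha(t)<b}\,dt}$ is continuous and bounded. From now on, let $b$ be the least number $b\ge b_1$ with $u(b)\le b$, and take $v_2=v^b$. Write $n=n(b)$ and $y=u(b)/\mu(b)\le n$. Either $b=b_1$, so that $f(b)=c$, or $u(b)=b$, so that $y=n$. In both cases Lemma \ref{lem:psi}(b) gives
\begin{equation}\label{eq:v2}
\av{\int_\sigma^\tau v_2}-\Psi(v_2)\ge n\phi(b)-f(b)(n-y)=n\phi(b)-c(n-y).
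\end{equation}

\emph{The residual gap.}
Put $z'=\E[\int_\tau^{\tau^{+}}1_{\alpha(t)<b}\,dt\mid\mathcal F_\tau]/\mu(b)$, which lies in $[0,n]$. With $x=\alpha(\tau)$, and since $\mu(b)\le1$,
\[
z'=\frac{(1-\mu(x)/\mu(b))^+}{\PP(X>x)}\le\frac{1-\mu(x)}{\PP(X>x)}=z .
\]
Define $p\in[0,1]$ by $\av{z'}=pn$. The function $H$ is convex and nonincreasing, so
\[
\av{H(z)}\le\av{H(z')}\le(1-p)H(0)+pH(n)\triangleq\bar H .
\]
By \eqref{eq:wald}, $\av B=y+pn$. Combining \eqref{eq:v2} with the first inequality in \eqref{eq:two} gives
\begin{equation}\label{eq:D1}
\Delta\ge gn(1-p)+a(n-y)\ge an(1-p).
\end{equation}
Combining it with the second inequality and with \eqref{eq:AR} gives
\begin{equation}\label{eq:D2}
\Delta\ge A_R+c(n+y)-g(y+pn)\ge A_R-a(y+pn)\ge\Gamma_h(2a)-an(1+p).
\end{equation}

\emph{Verification of \eqref{eq:A3}.}
We show that $\Delta\ge\bar H$. Suppose first that $hn\ge a$, so that $H(n)=0$. If $an\ge H(0)$, then \eqref{eq:D1} suffices. If $an<H(0)$, then \eqref{eq:D2} and \eqref{eq:G1} give
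\[
\Delta\ge2H(0)-(1+p)H(0)=\bar H .
\]
Now suppose that $hn<a$. By \eqref{eq:G1}, $\Gamma_h(2a)\ge2a^2/h+a$, while
\[
an+H(0)\le\frac{3a^2}{2h}+a,\qquad
2an+H(n)\le2an+\frac{(a-hn)^2}{2h}+a=\frac{(a+hn)^2}{2h}+a .
\]
Both quantities are at most $\Gamma_h(2a)$. Averaging them with weights $1-p$ and $p$ gives $an(1+p)+\bar H\le\Gamma_h(2a)$. By \eqref{eq:D2}, $\Delta\ge\bar H$. This proves $AC^*\ge G/2$.

\emph{Sharpness.}
Let $X\equiv1$, $A_R=h=1$, $A_D=\varepsilon\in(0,1)$ and $f(x)=2(x-1+\varepsilon)^+/\varepsilon$. Let each odd order wait $1-\varepsilon$, then receive two units and ship one. Ship the other unit when the next order arrives. This shows that $AC^*\le(1+3\varepsilon)/2$.

Under an HP2 rule, all cycles contain the same number $N$ of orders. If $N\ge2$, then $N-1$ of them wait at least one time unit. Since $f(1)=2$, the cost per order is at least $2(N-1)/N\ge1$. If $N=1$, dispatches are exactly one time unit apart. Each one needs either a replenishment since the previous dispatch or a unit held throughout that interval. So $AC\ge1$ under any replenishment rule. Let $\varepsilon\to0$.
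\end{proof}

\subsubsection{Proof of Theorem \ref{thm:poisson}}
\begin{proof}
\emph{A common criterion.}
Let $\rho>1$. We claim that a class has ratio at most $\rho$ if, for all $A,\gamma>0$,
\begin{equation}\label{eq:crit}
C(A)\ge\rho\gamma\quad\Longrightarrow\quad(1-\rho^{-2})A\ge\Psi(\gamma)+(1-\rho^{-1})\gamma .
\end{equation}
Each class contains immediate dispatch, so $C(A)\ge\rho\gamma$ also implies $A\ge\rho\gamma$.

Put $c=C(A_D)/\rho$, $g=G/\rho$ and $a=g-c$, and use the constant weights $v_1=c$ and $v_2=g$. By memorylessness, $r(v_1)=c$ and $z=1$, and \eqref{eq:wald} gives $\Delta=A_R+A_D-\Psi(g)-g$. Adding $\rho^{-2}A_D\ge c/\rho$ to \eqref{eq:crit} for $(A_D,c)$ proves \eqref{eq:A1}. Since $e_R\ge\rho a$, inequality \eqref{eq:G3} proves \eqref{eq:A2}, and together with \eqref{eq:G2} it gives $A_R\ge\rho a+\rho^2H(1)$. Hence
\[
\rho^{-2}(A_R+A_D)\ge g/\rho+H(1).
\]
Adding this to \eqref{eq:crit} for $(A_R+A_D,g)$ proves \eqref{eq:A3}. The claim follows from Lemmas \ref{lem:upper} and \ref{lem:alloc}. We now assume $C(A)\ge\rho\gamma$ and verify \eqref{eq:crit} in each case.

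\emph{Upper bound in (a).}
Let $\rho=(1+\sqrt5)/2$, so that $1-\rho^{-2}=1/\rho$ and $1-\rho^{-1}<1/2$. Let $T$ attain the maximum in Lemma \ref{lem:psi}(c). Then $f(T)\le\gamma$, because the objective is decreasing wherever $f>\gamma$. The HP2 rule $(\infty,T)$ has $\E N=1+T$ and $\E W=f(T)+F(T)$. Therefore
\[
A/\rho\ge\gamma(1+T)-f(T)-F(T)\ge\gamma T-F(T)-f(T)/2+\gamma/2\ge\Psi(\gamma)+\gamma/2 .
\]

\emph{Upper bound in (b).}
Let $\rho=2$. The HP1 rule $(\infty,T)$ has $\E N=T$ and $\E W=F(T)$. So $A\ge\sup_T\{2\gamma T-F(T)\}\ge2\Psi(\gamma)$. Together with $A\ge2\gamma$, this gives $\frac34A\ge\Psi(\gamma)+\gamma/2$.

\emph{Upper bound in (c).}
Let $\rho=3/2$. We need $\frac59A\ge\Psi(\gamma)+\gamma/3$. Put $V=\sup_{t\ge0}\{\gamma t-\omega t^3/3\}$. The rules $(\infty,t)$ give $A\ge\rho^{3/2}V$, and hence $\frac59A\ge V$. Also $\frac59A\ge\frac56\gamma$. The maximizer $T$ in Lemma \ref{lem:psi}(c) satisfies $\gamma=\omega(T^2+T)$. If $T\ge4/5$, then $T^3/3+T^2/2\ge(T+\frac13)^3/3$, so
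\[
\Psi(\gamma)+\gamma/3\le\gamma(T+\tfrac13)-\omega(T+\tfrac13)^3/3\le V .
\]
If $T<4/5$, then $\Psi(\gamma)\le\gamma T(4T+3)/(6(T+1))\le\gamma/2$, so $\Psi(\gamma)+\gamma/3\le\frac56\gamma$.

\emph{Upper bound in (d).}
Let $\rho=\sqrt2$. During the $j$th gap $R_1=\omega j$, so $\Psi(\gamma)=\sum_{j\ge1}(\gamma-\omega j)^+$. A QP has $N=q$ and $\E W=\omega q(q-1)/2$. By \eqref{eq:G2},
\[
A\ge\Gamma_\omega(\rho\gamma)\ge\rho\gamma+2\Psi(\gamma),
\]
which implies \eqref{eq:crit}.

\emph{Sharpness in (b).}
Let $A_D=h=1$, $A_R=\delta>0$ and $f(x)=\kappa(x-1)^+$. The HP2 rule $(\infty,1)$ with no stock shows that $AC^*\le(1+\delta)/2$. An HP1 rule with $q=1$ or $T\le1+\delta$ has $\E N\le1+\delta$, and so costs at least $1/(1+\delta)$.

Consider any other HP1 rule, and take $M$ from Lemma \ref{lem:grid}(b) with $x=2$. If $\E N\ge M$, the cost is at least $\kappa/4$. Otherwise, consider the event that the first order of a cycle arrives within time $\delta/2$ and is followed by a gap longer than $1+\delta/2$. Its probability $p_\delta>0$ depends only on $\delta$. On this event the order waits at least $1+\delta/2$, so the cost is at least $\kappa\delta p_\delta/(2M)$. For large $\kappa$ both bounds exceed $1$. Thus $AC_{HP1}/AC^*\ge2/(1+\delta)^2$, and we let $\delta\to0$.

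\emph{Sharpness in (d).}
Let $A_D=h=\omega=1$ and $A_R=s^2/2$, with $s$ large. The cyclic quantity policy with $q_0=l=\lceil s/\sqrt2\rceil$ and $q_1=\dots=q_l=1$ costs $(A_R+l+1+l^2)/(2l)=s/\sqrt2+O(1)$.

Fix any HP1 or HP2 rule, and let $m=\E N$. We use two facts from \cite{WCC19}. First, a cycle has mean length $m$ and $\E W=\E[N(N-1)]/2$ (Eqs.\ (3) and (4) there). Second, a nonnegative integer variable whose variance is at most its mean keeps that property when truncated at a positive integer (Lemma 4.2 there). The latter gives $\operatorname{Var}N\le m$.

Put $\varepsilon=s^{-1/2}$. If $m>2(1-\varepsilon)s$, the waiting cost rate alone is at least $(m-1)/2\ge s-O(\sqrt s)$. Otherwise let $\theta=(1-\varepsilon)s-m\in[-s,s]$ and $\Phi(x)=(x-\theta)^2/2$. Let $I$ and $I'$ be the stock at the start of a cycle and of the next cycle. If $N>I$, then $I-N\in[-N,0)$, and convexity gives
\[
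\Phi(I-N)\le\tfrac12\max\{\theta^2,(\theta+N)^2\}\le A_R+\frac{(N-m)^2}{2\varepsilon}.
\]
So in all cases $A_R1_{N>I}+\Phi(I')\ge\Phi(I-N)-(N-m)^2/(2\varepsilon)$. Given $I$, the expected cost of the cycle plus $\E\Phi(I')-\Phi(I)$ is therefore at least
\[
mI+\frac{\E N^2-m}{2}-m(I-\theta)+\frac{\E N^2}{2}-\frac{m}{2\varepsilon}
\ge m\Big((1-\varepsilon)s-\frac12-\frac1{2\varepsilon}\Big).
\]
The stock is bounded, so summing over cycles gives $AC\ge s-O(\sqrt s)$, uniformly over the rules and order-up-to levels. The ratio tends to $\sqrt2$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:exact}}
\begin{proof}
The ratio in \eqref{eq:exact} tends to infinity with $q_0+S$, so it has a minimum $g$. Its numerator is the expected cost of one cycle of the cyclic quantity policy. Indeed, a load of $q_i$ orders accumulates expected delay $\binom{q_i}2$. The $j$th unit of stock is held for expected time $j$ until its order arrives, and then for as long as that order waits. A cycle has mean length $q_0+S$. Hence $AC^*\le g$.

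Now take any policy, and let $L(t)$ be the number of outstanding orders. The compensation formula for the Poisson process gives
\[
\E\int_0^{t_J}\big(hI(t)+\omega L(t)\big)\,dt=\E\sum_{j=2}^J\big(hI(t_j-)+\omega L(t_j-)\big).
\]
For each sample path, form a deterministic schedule in which order $j$ arrives at time $j$, and the actions taken in $[t_j,t_{j+1})\cap[0,t_J]$ occur at time $j$. Serve all remaining orders at time $J$. The expected cost of this schedule is at most $\E[TC(t_J)]+A_R+A_D$. It remains to show that every deterministic schedule serving $J$ orders costs at least $gJ$.

Fix the sets of replenishment and dispatch times of such a schedule. For a dispatch time $d$, let $\ell(d)$ be the latest replenishment time not after $d$, and put $\pi(d)=h(d-\ell(d))+\omega d$. If there is no such replenishment, put $\pi(d)=\infty$. Serving order $j$ at time $d\ge j$ costs at least $\pi(d)-\omega j$. So the cost does not increase if we serve each order $j$ at the earliest $d\ge j$ that minimizes $\pi$, with a unit received at $\ell(d)$.

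If order $j$ chooses $d$, so do all orders $j,\dots,d$. Thus the orders split into consecutive loads, each shipped when its last order arrives. Group the loads by $\ell(d)$, move each replenishment to the first dispatch of its group, and delete unused actions. This again does not increase the cost. A group with loads $q_0,\dots,q_l$ now costs exactly the numerator in \eqref{eq:exact}, which is at least $g(q_0+S)$. Summing over the groups gives at least $gJ$.

Finally, at a minimizer, the numerator minus $g(q_0+S)$ attains its least value, zero. Strict convexity of $\binom{q}{2}$ forces $q_1,\dots,q_l$ to differ by at most one. Increasing $q_0$ by one shows that $g\le\omega q_0$. If $i\ge1$ and $q_i\ge2$, decreasing $q_i$ by one shows that $hS+(h+\omega)(q_i-1)\le g$. Hence $q_i-1<q_0$.
\end{proof}

\end{document}
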